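\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dm}{\mathsf{d}}
\allowdisplaybreaks[4]

\begin{document}
\title{Exponential Time Weights for the Backward Measurability Loss: No Spurious Minima on Bounded Trial Classes for Smooth Coupled FBSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimization-based solvers for coupled forward-backward stochastic differential equations (FBSDEs) minimize a nonconvex residual along paths that depend on the trial solution. We ask whether descent can stop at a wrong answer. For the backward measurability loss of Wang, Ni and Li, this depends on the measure used to integrate the residual in time. For the Lebesgue measure, we construct a smooth, uniformly elliptic equation whose loss has a spurious strict local minimum among all feedback trial solutions. We then take the measure with distribution function $e^{\beta t}$. We assume that the coefficients and the decoupling field are smooth, with bounds $L$, and impose a coercivity condition if the diffusion depends on $Z$. The horizon and the strength of the coupling are otherwise arbitrary. For $\beta$ above a threshold depending only on $L$, the true solution is the only stationary point among trial processes bounded by $L$. Under uniform ellipticity, the loss satisfies a weighted star-convexity inequality on feedbacks with $C^2$ bound $L$. Consequently, on any class of such feedbacks that is a product of convex sets over short time blocks, every stationary point is quasi-optimal. For linearly parameterized classes of this kind and coefficients H\"older continuous in time, projected stochastic gradient descent on the Euler loss reaches accuracy $\epsilon$, up to the approximation error, from every initialization with $O(\epsilon^{-2-\delta})$ simulated paths, for any $\delta>0$.
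\end{abstract}

\section{Introduction}
\label{sec:intro}
Coupled forward-backward stochastic differential equations (FBSDEs) express optimality conditions in stochastic control and represent solutions of quasilinear parabolic systems \cite{YZ,MPY}. Classical numerical methods either solve the associated partial differential equation (PDE) or compute conditional expectations backward in time; see the survey \cite{survey}. In high dimensions, a common alternative is to parameterize a trial solution and minimize a residual by stochastic gradient descent (SGD). The deep BSDE method \cite{HJE} and the martingale loss \cite{JZ} are of this type.

Wang, Ni and Li \cite{WNL} placed these methods in one framework. Their objective, the \emph{backward measurability loss} (BML), integrates the squared residual of the backward equation against a measure $\mu$ on the time interval. It equals a squared distance between the trial solution and its Picard iterate. They take $\mu$ to be the Lebesgue measure, prove two-sided error bounds for decoupled equations, and obtain a subsequential convergence result for coupled equations on short horizons. They single out the behavior of the iterates during optimization as poorly understood. Their open directions include coupled equations under weaker conditions, other choices of $\mu$, and the time-discretization error.

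Most of the existing theory bounds the error in terms of the loss. Such bounds are known under weak coupling \cite{HL,NHO}, under monotonicity \cite{RSZ}, and, by recent work of Bender and Flierl \cite{BF}, for strongly coupled equations with a classical decoupling field. They apply once a small loss has been reached, and they do not show that it will be reached. Coupled equations present a specific obstacle here. The trial solution drives the forward process, so the optimizer can lower the loss by steering paths away from regions where the trial solution is wrong. Cheng, Li and Xiong \cite{CLX} describe this mechanism and respond by removing the forward equation from the gradient computation.

This work shows that the obstacle can be removed through the choice of $\mu$, with the full gradient kept. We use
\begin{equation}
\label{eq:mu}
\mu_\beta(dt):=\delta_0(dt)+\beta e^{\beta t}\,dt,\qquad\text{so that}\quad \mu_\beta([0,t])=e^{\beta t}.
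\end{equation}
For large $\beta$, the loss decreases when a trial solution is moved toward the true solution at speed proportional to $e^{\beta t/2}$ at time $t$. Late errors are then corrected quickly enough to outweigh the effect of early corrections on the paths. The main step is to bound that effect, which we do with an interpolation inequality under the law of the trial forward process.

\emph{Contributions.} The positive results assume a smooth decoupling field and a bound $L$ on the data and on the trial solutions. They also assume a coercivity condition, which is automatic when the diffusion does not depend on $Z$.
First, we prove a descent inequality for $\beta\ge\beta_0(L)$ on every horizon (Theorem~\ref{thm:main}). It excludes spurious stationary points among bounded trial processes and, under uniform ellipticity, among $C^2$-bounded feedbacks. In the feedback case it also shows that stationary points over block-convex classes are quasi-optimal, however small the class (Corollary~\ref{cor:block}).
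Second, we show that the weight matters. The Lebesgue loss, and indeed the loss for any fixed smooth positive density, has a spurious strict local minimum for some smooth elliptic equation (Theorem~\ref{thm:spurious}).
Third, for block-wise linear parameterizations of elliptic equations, we prove global convergence of projected SGD, with a bound that covers optimization, sampling, time discretization and approximation (Theorem~\ref{thm:sgd}).
We know of no earlier result of the first kind for coupled FBSDEs without a smallness, monotonicity or similar structural condition on the coupling.

\emph{Organizations.} Section~\ref{sec:prelim} states the assumptions and a formula for the residual. Section~\ref{sec:main} contains the results on the loss landscape. Section~\ref{sec:solver} analyzes the solver and relates it to earlier methods. Section~\ref{sec:conclusion} concludes. Technical proofs are in the appendix.

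\section{Preliminaries}
\label{sec:prelim}
In this section, we fix the setting and express the residual through the deviation of a trial solution from the decoupling field.

\subsection{Notation}
\begin{enumerate}
\item $W$ is a $d$-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)$.
\item $|\cdot|$ is the Euclidean (Frobenius) norm of a vector, matrix or tensor. The symbol $\nabla$ denotes differentiation in $x$, and subscripts $x,u,\delta$ denote partial derivatives.
\item We write $u=(y,z)\in\R^m\times\R^{m\times d}$. The components of any other such pair $a$ are $a^y$ and $a^z$.
\item A \emph{feedback} is a function $u(t,x)=(y(t,x),z(t,x))$ on $[0,T]\times\R^n$ such that $u,\nabla u,\nabla^2u$ are bounded, and are continuous apart from finitely many right-continuous jumps at times in $(0,T)$. The set $\mathcal U_L$ consists of the feedbacks with $|\nabla^jy|,|\nabla^jz|\le L$ for $j=0,1,2$.
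\item $\mathcal M_L$ is the set of progressively measurable processes $u=(y,z)$ with $y$ continuous and $|y|,|z|\le L$.
\item Unless stated otherwise, $C$ denotes a constant depending only on $L$, and $C_T$ a constant depending only on $L,T,\beta$. Neither depends on $n,m,d$ or $x_0$.
\end{enumerate}

\subsection{The Equation and the Loss}
Consider the FBSDE
\begin{equation}
\label{eq:FBSDE}
\left\{\begin{aligned}
X_t&=x_0+\int_0^tb(s,X_s,Y_s,Z_s)\,ds+\int_0^t\sigma(s,X_s,Y_s,Z_s)\,dW_s,\\
Y_t&=g(X_T)+\int_t^Tf(s,X_s,Y_s,Z_s)\,ds-\int_t^TZ_s\,dW_s,
\end{aligned}\right.
\end{equation}
with deterministic coefficients, $X$ valued in $\R^n$ and $Y$ valued in $\R^m$.

\begin{assumption}[Standing Assumption]
\label{as:standing}
The following hold for a constant $L\ge1$.
\begin{enumerate}
\item[(i)] The functions $b,\sigma,f$ are continuous. Their first and second derivatives in $(x,u)$ are continuous and bounded by $L$. Moreover, $|b|\le L$ and $\sigma\sigma^\intercal\le LI$.
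\item[(ii)] There is a continuous $u^*=(U,V)\in\mathcal U_L$, with $U\in C^{1,2}$ and $\nabla^3U$ continuous and bounded by $L$, such that
\[
\partial_tU+G(t,x,u^*)=0,\qquad V=\nabla U\,\sigma(t,x,u^*),\qquad U(T,\cdot)=g,
\]
where $G(t,x,u):=\nabla U\,b(t,x,u)+\frac12\sum_{i,j}(\sigma\sigma^\intercal)_{ij}(t,x,u)\,\partial_{ij}U+f(t,x,u)$.
\item[(iii)] For every $(t,x)$, the map $\mathcal H(z):=z-\nabla U\,\sigma(t,x,U,z)$ satisfies
\[
\langle\mathcal H(z),\mathcal H'(z)(z-V)\rangle\ge L^{-1}|z-V|^2\qquad\text{for }|z|\le L.
\]
\end{enumerate}
\end{assumption}

\begin{assumption}[Ellipticity]
\label{as:elliptic}
$\sigma\sigma^\intercal(t,x,y,z)\ge L^{-1}I$ whenever $|y|,|z|\le L$.
\end{assumption}

Let $X^*$ solve the forward equation with the feedback $u^*$, and put $(Y^*_t,Z^*_t):=u^*(t,X_t^*)$. By It\^o's formula, this triple solves \eqref{eq:FBSDE}. We call it the \emph{true solution}.

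\begin{remark}
Condition (ii) is the setting of the four step scheme. By \cite{MPY} and parabolic regularity, it holds on every horizon, for some $L$, if $n=d$, $\sigma=\sigma(t,x,y)$ is uniformly elliptic, and the data are bounded and smooth with bounded derivatives. A drift or driver that grows in $(y,z)$ can be cut off outside the range of $u^*$ and of the trial class.

Condition (iii) is trivial if $\sigma$ does not depend on $z$. It holds if $\sigma$ is affine in $z$ on $\{|z|\le L\}$ and the inverse of $\mathcal H'$ has operator norm at most $\sqrt L$. It also holds, for large $L$, if the maps $z\mapsto\nabla U\sigma$ have a common Lipschitz constant less than $1/\sqrt2$. This follows from the identity $2\langle\zeta-a,\zeta-a'\rangle=|\zeta-a-a'|^2+|\zeta|^2-|a|^2-|a'|^2$.
\end{remark}

A \emph{trial solution} is a process in $\mathcal M_L$ or a feedback. In the second case we write $u_t=u(t,X_t)$. Its forward process $X=X^u$ and its residual are
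\begin{equation}
\label{eq:residual}
\begin{aligned}
X_t&=x_0+\int_0^tb(s,X_s,u_s)\,ds+\int_0^t\sigma(s,X_s,u_s)\,dW_s,\\
R_t&=y_t-g(X_T)-\int_t^Tf(s,X_s,u_s)\,ds+\int_t^Tz_s\,dW_s .
\end{aligned}
\end{equation}

\begin{definition}[BML Value \cite{WNL}]
For a finite measure $\mu$ on $[0,T]$, the BML value of $u$ is $J_\mu(u):=\int_{[0,T]}\E|R_t|^2\,\mu(dt)$. We write $J_\beta$ when $\mu=\mu_\beta$.
\end{definition}

For a process $a=(a^y,a^z)$ and a feedback $v$, set
\[
\|a\|^2:=|a_0^y|^2+\E\int_0^T|a_t|^2\,dt,\qquad\|v\|_u:=\|v(\cdot,X^u)\|.
\]
The \emph{error} and the \emph{deviation} of a trial solution are
\[
\Err(u):=\E\sup_{t\le T}|X_t-X_t^*|^2+\|(y-Y^*,z-Z^*)\|^2,\qquad\Delta_t:=u_t-u^*(t,X_t).
\]

\subsection{The Residual and Its Variation}
For $\delta=(\delta^y,\delta^z)$, define
\[
F(t,x,\delta):=G(t,x,u^*+\delta)-G(t,x,u^*),\qquad
H(t,x,\delta):=\delta^z-\nabla U\bigl[\sigma(t,x,u^*+\delta)-\sigma(t,x,u^*)\bigr],
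\]
where $u^*=u^*(t,x)$. Write $F_t,H_t$ for their values at $(t,X_t,\Delta_t)$. It\^o's formula for $U(s,X_s)$ on $[t,T]$ turns \eqref{eq:residual} into
\begin{equation}
\label{eq:R}
R_t=\Delta_t^y-\int_t^TF_s\,ds+\int_t^TH_s\,dW_s .
\end{equation}

A \emph{direction} at a feedback is any feedback $h$. A direction at a process is a progressively measurable $h$ with $h^y$ continuous and $\E\sup_t|h_t|^p<\infty$ for all $p$. A dot denotes the derivative along $u+sh$ at $s=0$. These derivatives exist in every $L^p$, by the differentiability of SDEs in a parameter \cite[Ch.~2]{Krylov}. We have $\dot X_0=0$ and
\begin{equation}
\label{eq:Xdot}
d\dot X=\bigl[(b_x+b_u\nabla u^*)\dot X+b_u\dot\Delta\bigr]dt+\bigl[(\sigma_x+\sigma_u\nabla u^*)\dot X+\sigma_u\dot\Delta\bigr]dW,
\end{equation}
where
\begin{equation}
\label{eq:Deltadot}
\dot\Delta=h-\nabla u^*\dot X\quad\text{(process)},\qquad
\dot\Delta=h(t,X)+\nabla(u-u^*)\dot X\quad\text{(feedback)}.
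\end{equation}
Put $\dot F=F_x\dot X+F_\delta\dot\Delta$ and $\dot H=H_x\dot X+H_\delta\dot\Delta$. Then
\begin{equation}
\label{eq:DJ}
\dot R_t=\dot\Delta_t^y-\int_t^T\dot F_s\,ds+\int_t^T\dot H_s\,dW_s,\qquad
DJ_\beta(u)[h]=2\int_{[0,T]}\E\langle R_t,\dot R_t\rangle\,\mu_\beta(dt).
\end{equation}

\begin{lemma}[Basic Estimates]
\label{lem:basic}
Let Assumption~\ref{as:standing} hold.
\begin{enumerate}
\item[(a)] $|F|+|H|+|F_x|+|H_x|\le C|\delta|$ and $|F_\delta|+|H_\delta|\le C$.
\item[(b)] If $|V+\delta^z|\le L$ and $M\ge1$, then $\langle H,H_\delta[M\delta^y,\delta^z]\rangle\ge\frac1{2L}|\delta^z|^2-CM^2|\delta^y|^2$, where $H$ and $H_\delta$ are evaluated at $(t,x,\delta)$.
\item[(c)] For $u\in\mathcal M_L$ or $u\in\mathcal U_L$, we have $\Err(u)+J_\beta(u)\le C_T\|\Delta\|^2$. For $u\in\mathcal U_L$ and any feedback $h$,
\[
\int\E|\dot R_t|^2\,\mu_\beta(dt)\le C_T\|h\|_u^2,\qquad|DJ_\beta(u)[h]|\le C_T\|\Delta\|\,\|h\|_u .
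\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\section{Main Results}
\label{sec:main}
In this section, we prove the descent inequality and derive its consequences for stationary points. We then show that no fixed measure with a smooth positive density has the same property for all equations.

\subsection{The Descent Inequality}
When the forward process moves, the deviation of a feedback changes by $\nabla(u-u^*)\dot X$. The loss sees $u-u^*$ but not its gradient. The following inequality of Gagliardo--Nirenberg type controls the gradient under the law of the trial process itself.

\begin{lemma}[Interpolation Along the Forward Process]
\label{lem:GN}
Let Assumptions~\ref{as:standing} and~\ref{as:elliptic} hold, and let $u\in\mathcal U_L$. Let $\varphi$ be a bounded $C^2$ map from $\R^n$ to a Euclidean space with $|\nabla\varphi|,|\nabla^2\varphi|\le2L$. Then
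\[
\E|\nabla\varphi(X_t^u)|^4\le C\,(1+t^{-1})\,\E|\varphi(X_t^u)|^2,\qquad0<t\le T.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:GN}.
\end{proof}

A \emph{tilt} is a family of linear maps
\[
\Gamma_t(y,z):=\omega(t)\,(\beta^{1/4}y,\,z),\qquad\tfrac12e^{\beta t/2}\le\omega(t)\le e^{\beta t/2},
\]
where $\omega$ is continuous apart from finitely many right-continuous jumps in $(0,T)$.

\begin{theorem}[Descent Inequality]
\label{thm:main}
Let Assumption~\ref{as:standing} hold. There is $\beta_0\ge1$, depending only on $L$, such that the following hold for all $\beta\ge\beta_0$.
\begin{enumerate}
\item[(a)] If Assumption~\ref{as:elliptic} holds, then for every $u\in\mathcal U_L$ and every tilt $\Gamma$,
\begin{equation}
\label{eq:main}
DJ_\beta(u)\bigl[\Gamma(u-u^*)\bigr]\ge\frac1{4L}\,\|u-u^*\|_u^2 .
\end{equation}
\item[(b)] Without Assumption~\ref{as:elliptic}, every $u\in\mathcal M_L$ has a direction $h$ with $\|h\|\le C_T\|\Delta\|$ and $DJ_\beta(u)[h]\ge\frac1{4L}\|\Delta\|^2$.
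\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), put $h:=\Gamma(u-u^*)$ and $Q_t:=\nabla(u-u^*)(t,X_t)$. In case (b), take $\omega(t)=e^{\beta t/2}$, solve \eqref{eq:Xdot} with $\dot\Delta=\Gamma\Delta$, and put $h:=\Gamma\Delta+\nabla u^*\dot X$ and $Q:=0$. This $h$ is a direction, its forward variation is $\dot X$, and Gronwall's lemma gives $\|h\|\le C_T\|\Delta\|$. In both cases, \eqref{eq:Deltadot} reads
\[
\dot\Delta=\Gamma\Delta+Q\dot X,\qquad|Q|+|\Delta|\le C.
\]
We also have
\begin{equation}
\label{eq:Q}
\E|Q_t^y|^4\le C(1+t^{-1})\,\E|\Delta_t^y|^2,\qquad
\E\bigl(|Q_t|+|\Delta_t|\bigr)^4\le C(1+t^{-1})\,\E|\Delta_t|^2 .
\end{equation}
In case (a), this follows from Lemma~\ref{lem:GN} applied to the two components of $(u-u^*)(t,\cdot)$. In case (b), it only uses the boundedness of $\Delta$.

For processes $P_1,P_2$, let $(P_1,P_2)_\beta:=\E\int_0^Te^{3\beta t/2}\langle P_1,P_2\rangle\,dt$, and let $[\,\cdot\,]$ be the associated norm. Put
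\[
a^2:=|\Delta_0^y|^2+\beta[\Delta^y]^2,\qquad\mathcal N^2:=a^2+[\Delta^z]^2 .
\]
For $\beta\ge1$ we have $\|\Delta\|\le\mathcal N$ and $[\Delta]\le\mathcal N$. A hat denotes a variation multiplied by $e^{-\beta t/2}$; for example, $\widehat X_t:=e^{-\beta t/2}\dot X_t$. Then
\begin{equation}
\label{eq:hat}
\widehat\Delta=\rho\widetilde\Delta+Q\widehat X,\qquad
\widetilde\Delta:=(\beta^{1/4}\Delta^y,\Delta^z),\qquad
\rho(t):=e^{-\beta t/2}\omega(t)\in[\tfrac12,1].
\end{equation}

\emph{Step 1: The fourth moment of the forward variation.}
By \eqref{eq:Xdot} and \eqref{eq:hat},
\[
d\widehat X=\bigl(-\tfrac\beta2\widehat X+\alpha_1\bigr)dt+\alpha_2\,dW,\qquad|\alpha_1|+|\alpha_2|\le C\bigl(|\widehat X|+|\widetilde\Delta|\bigr).
\]
Let $\phi_t:=\E|\widehat X_t|^4$ and $k_t:=(\E|\widetilde\Delta_t|^4)^{1/2}$. We use It\^o's formula, the bound $|\widehat X|^3|\widetilde\Delta|\le|\widehat X|^4+|\widehat X|^2|\widetilde\Delta|^2$, and the Cauchy--Schwarz inequality. For large $\beta$ they give, almost everywhere,
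\[
\phi'\le(C-2\beta)\phi+Ck\sqrt\phi\le-\tfrac74\beta\phi+Ck\sqrt\phi .
\]
Since $\phi_0=0$, it follows that $\sqrt{\phi_t}\le C\int_0^te^{-7\beta(t-s)/8}k_s\,ds$. Hence
\[
\phi_t\le C\int_0^te^{-\beta(t-s)/8}\,ds\int_0^te^{-13\beta(t-s)/8}k_s^2\,ds .
\]
The first integral is at most $\min(t,8/\beta)$, so its product with $1+t^{-1}$ is at most $9$. Since $\Delta$ is bounded, $k_s^2\le C\,\E(\beta|\Delta_s^y|^2+|\Delta_s^z|^2)$. As $\frac{13}8>\frac32$, Fubini's theorem gives
\begin{equation}
\label{eq:step1}
\int_0^Te^{3\beta t/2}(1+t^{-1})\,\phi_t\,dt\le\frac C\beta\int_0^Te^{3\beta s/2}k_s^2\,ds\le\frac C\beta\,\mathcal N^2 .
\end{equation}

\emph{Step 2: The effect of moving the paths.}
Let $\zeta:=(|Q|+|\Delta|)\,|\widehat X|$. The Cauchy--Schwarz inequality, \eqref{eq:Q} and \eqref{eq:step1} yield
\begin{equation}
\label{eq:step2}
[\zeta]^2\le C\beta^{-1/2}[\Delta]\,\mathcal N\le C\beta^{-1/2}\mathcal N^2,\qquad
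\beta[Q^y\widehat X]^2\le C\beta^{1/2}[\Delta^y]\,\mathcal N\le Ca\,\mathcal N .
\end{equation}
By Lemma~\ref{lem:basic}(a) and \eqref{eq:hat},
\begin{equation}
\label{eq:FH}
|\widehat H-\rho H_\delta\widetilde\Delta|\le C\zeta,\qquad
[F]+[H]+[\widehat F]+[\widehat H]\le C\bigl([\widetilde\Delta]+[\zeta]\bigr)\le C\mathcal N .
\end{equation}

\emph{Step 3: The principal part.}
Write $R=S-A$, with $S_t:=\Delta_t^y+\int_t^TH_s\,dW_s$ and $A_t:=\int_t^TF_s\,ds$. A stochastic integral over $[t,T]$ is orthogonal to $\mathcal F_t$-measurable variables. The It\^o isometry and \eqref{eq:mu} therefore give
\[
\int\E\langle S_t,\dot S_t\rangle\,\mu_\beta(dt)=\langle\Delta_0^y,\widehat\Delta_0^y\rangle+\beta(\Delta^y,\widehat\Delta^y)_\beta+(H,\widehat H)_\beta .
\]
By $\widehat X_0=0$, \eqref{eq:hat} and \eqref{eq:step2}, the first two terms sum to at least $\frac12\beta^{1/4}a^2-Ca^{3/2}\mathcal N^{1/2}$. By \eqref{eq:FH} and Lemma~\ref{lem:basic}(b) with $M=\beta^{1/4}$, the third term is at least $\frac1{4L}[\Delta^z]^2-C\beta^{1/2}[\Delta^y]^2-C\mathcal N[\zeta]$. Thus
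\begin{equation}
\label{eq:step3}
\int\E\langle S_t,\dot S_t\rangle\,\mu_\beta(dt)\ge\frac{\beta^{1/4}}2a^2+\frac1{4L}[\Delta^z]^2-Ca^{3/2}\mathcal N^{1/2}-C\beta^{-1/4}\mathcal N^2 .
\end{equation}

\emph{Step 4: The time integrals.}
For a process $P$, not necessarily adapted, set $\{P\}_\pm^2:=\int e^{\pm\beta t/2}\,\E|P_t|^2\,\mu_\beta(dt)$. Then $|\int\E\langle P_1,P_2\rangle\,d\mu_\beta|\le\{P_1\}_+\{P_2\}_-$. Direct integration shows
\[
\int_{[0,s]}e^{\beta t/2}\mu_\beta(dt)\le e^{3\beta s/2},\qquad\int_{[0,s]}e^{-\beta t/2}\mu_\beta(dt)\le2e^{\beta s/2}.
\]
Together with \eqref{eq:hat}, \eqref{eq:step2} and \eqref{eq:FH}, these bounds give
\[
\{S\}_+^2\le a^2+[H]^2\le C\mathcal N^2,\qquad
\{\dot S\}_-^2\le|\widehat\Delta_0^y|^2+\beta[\widehat\Delta^y]^2+2[\widehat H]^2\le C\beta^{1/2}\mathcal N^2 .
\]
For $\nu>0$ and $\Psi\in L^2(0,T)$, we have $|\int_t^T\Psi_s\,ds|^2\le\frac2\nu e^{-\nu t/2}\int_t^Te^{\nu s/2}|\Psi_s|^2ds$ and $|\int_0^T\Psi_s\,ds|^2\le\frac1\nu\int_0^Te^{\nu s}|\Psi_s|^2ds$. Hence
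\[
\Bigl|\int_0^T\Psi_s\,ds\Bigr|^2+\beta\int_0^Te^{\nu t}\Bigl|\int_t^T\Psi_s\,ds\Bigr|^2dt\le\Bigl(\frac1\nu+\frac{4\beta}{\nu^2}\Bigr)\int_0^Te^{\nu s}|\Psi_s|^2\,ds .
\]
Apply this with $(\nu,\Psi)=(3\beta/2,F)$ and with $(\nu,\Psi)=(\beta/2,\dot F)$. We obtain
\[
\{A\}_+^2+\{\dot A\}_-^2\le\frac{18}\beta\bigl([F]^2+[\widehat F]^2\bigr)\le\frac C\beta\,\mathcal N^2 .
\]
Consequently,
\begin{equation}
\label{eq:step4}
\Bigl|\int\E\bigl(\langle R,\dot R\rangle-\langle S,\dot S\rangle\bigr)d\mu_\beta\Bigr|
\le\{A\}_+\{\dot S\}_-+\{S\}_+\{\dot A\}_-+\{A\}_+\{\dot A\}_-\le C\beta^{-1/4}\mathcal N^2 .
\end{equation}

\emph{Step 5: The choice of $\beta_0$.}
Young's inequality gives $Ca^{3/2}\mathcal N^{1/2}\le\frac1{16L}\mathcal N^2+C_1a^2$. By \eqref{eq:DJ}, \eqref{eq:step3} and \eqref{eq:step4},
\[
\tfrac12DJ_\beta(u)[h]\ge\bigl(\tfrac12\beta^{1/4}-C_1\bigr)a^2+\tfrac1{4L}[\Delta^z]^2-\bigl(\tfrac1{16L}+C_2\beta^{-1/4}\bigr)\mathcal N^2,
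\]
where $C_1,C_2$ depend only on $L$. Choose $\beta_0$ large enough for Step~1 and such that $\frac12\beta_0^{1/4}-C_1\ge\frac1{4L}$ and $C_2\beta_0^{-1/4}\le\frac1{16L}$. The right side is then at least $\frac1{8L}\mathcal N^2\ge\frac1{8L}\|\Delta\|^2$.
\end{proof}

\begin{remark}
The rate of the tilt is constrained from both sides in this argument. With $\omega(t)=e^{\lambda t}$, Step~4 needs $\lambda<\beta$. A second-moment estimate in Step~1 would need $2\lambda>\beta+\lambda$, which is incompatible with this. The fourth-moment estimate needs only $4\lambda>\beta+\lambda$. Lemma~\ref{lem:GN} is what allows fourth moments to be used.
\end{remark}

\subsection{Error Bounds at Stationary Points}
The first consequence is an inequality of Polyak--\L ojasiewicz type. Let $\|DJ_\beta(u)\|$ be the supremum of $DJ_\beta(u)[h]$ over directions with $\|h\|\le1$ in the process case, and with $\|h\|_u\le1$ in the feedback case.

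\begin{corollary}[No Spurious Stationary Points]
\label{cor:PL}
Let Assumption~\ref{as:standing} hold and let $\beta\ge\beta_0$. Let $u\in\mathcal M_L$, or let Assumption~\ref{as:elliptic} hold and $u\in\mathcal U_L$. Then
\[
\Err(u)+J_\beta(u)\le C_T\|DJ_\beta(u)\|^2 .
\]
In particular, if $DJ_\beta(u)=0$, then $u$ generates the true solution.
\end{corollary}

\begin{proof}
In both cases of Theorem~\ref{thm:main}, the direction has norm at most $C_T\|\Delta\|$. Hence $\|\Delta\|\le C_T\|DJ_\beta(u)\|$. Now apply Lemma~\ref{lem:basic}(c).
\end{proof}

A solver can move only within its trial class. Inequality \eqref{eq:main} remains useful there, because on each short time interval its direction simply points from $u^*$ to $u$. Divide $[0,T]$ into $\lceil\beta T\rceil$ equal \emph{blocks} $I_j=[s_j,s_{j+1})$, the last one closed. From now on, $\Gamma$ is the tilt with $\omega=e^{\beta s_j/2}$ on $I_j$. This is allowed because $e^{-1/2}>\frac12$.

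\begin{definition}[Block-Convex Class]
A set $\mathcal K\subset\mathcal U_L$ is \emph{block-convex} if it is a Cartesian product of nonempty convex sets, one for each restriction $y|_{I_j}$ and one for each restriction $z|_{I_j}$. For $u\in\mathcal K$, put $\gap(u):=\sup_{v\in\mathcal K}DJ_\beta(u)[u-v]$. We call $u$ \emph{stationary in $\mathcal K$} if $\gap(u)=0$.
\end{definition}

Every local minimizer of $J_\beta$ over $\mathcal K$ is stationary in $\mathcal K$.

\begin{corollary}[Quasi-Optimality of Stationary Points]
\label{cor:block}
Let Assumptions~\ref{as:standing} and~\ref{as:elliptic} hold, let $\beta\ge\beta_0$, and let $\mathcal K$ be block-convex. Then every $u\in\mathcal K$ satisfies
\begin{equation}
\label{eq:cea}
\Err(u)\le C_T\Bigl(\gap(u)+\inf_{v\in\mathcal K}\|v-u^*\|_u^2\Bigr).
\end{equation}
If $u^*\in\mathcal K$, then the path $u^{(s)}:=u^*+e^{-s\Gamma}(u-u^*)$, $s\ge0$, stays in $\mathcal K$, the loss is nonincreasing along it, and $J_\beta(u^{(s)})\le e^{-s/C_T}J_\beta(u)$.
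\end{corollary}

\begin{proof}
Let $\gamma:=\beta^{1/4}e^{\beta T/2}$ and $v\in\mathcal K$. By block-convexity, $u-\gamma^{-1}\Gamma(u-v)\in\mathcal K$. Theorem~\ref{thm:main} and Lemma~\ref{lem:basic}(c) give
\begin{equation}
\label{eq:agnostic}
\gamma\gap(u)\ge DJ_\beta(u)[\Gamma(u-v)]\ge\frac1{4L}\|\Delta\|^2-C_T\|\Delta\|\,\|v-u^*\|_u .
\end{equation}
Young's inequality and Lemma~\ref{lem:basic}(c) yield \eqref{eq:cea}. Each factor of $u^{(s)}$ is a convex combination of the factors of $u$ and $u^*$, so $u^{(s)}\in\mathcal K$. The path lies in a finite-dimensional affine space of feedbacks, on which $J_\beta$ is continuously differentiable. Therefore
\[
\frac d{ds}J_\beta(u^{(s)})=-DJ_\beta(u^{(s)})\bigl[\Gamma(u^{(s)}-u^*)\bigr]\le-J_\beta(u^{(s)})/C_T.\qedhere
\]
\end{proof}

\begin{remark}
The class need not be dense or invariant under the Picard operator. Consider, for instance, a network with arbitrary hidden layers and a linear output layer. Suppose that the output weights are separate for each block and for $y$ and $z$, and lie in convex sets that keep the output in $\mathcal U_L$. A stationary point in all weights is stationary in the output weights. By \eqref{eq:cea}, its error is bounded by the best approximation of $u^*$ that its current hidden layers allow.
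\end{remark}

\subsection{Spurious Minima for a Fixed Measure}
The next theorem applies to the Lebesgue measure used in \cite{WNL}. It also applies to each $\mu_\beta$, so the threshold $\beta_0$ must depend on $L$.

\begin{theorem}[A Spurious Strict Local Minimum]
\label{thm:spurious}
Let $T>0$ and $\mu=\mu_0\delta_0+w(t)\,dt$, where $\mu_0\ge0$ and $w$ is smooth and positive on $[0,T]$. Take $n=m=d=1$, $x_0=0$, $\sigma=1$ and $g=0$. There are smooth bounded functions $b(t,x,y)$ and $f(t,x,y)$ with bounded derivatives, and a smooth feedback $\bar u=(\bar y,0)$, such that:
\begin{enumerate}
\item[(a)] Assumptions~\ref{as:standing} and~\ref{as:elliptic} hold for some $L$, with $u^*=0$ and $\bar u\in\mathcal U_L$.
\item[(b)] $J_\mu(\bar u)>0$ and $\bar y(0,x_0)=T$, whereas $Y_0^*=0$.
\item[(c)] For some $\eta>0$, every feedback $u\ne\bar u$ with $\sup|y-\bar y|\le\eta$ satisfies $J_\mu(u)>J_\mu(\bar u)$.
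\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:spurious}.
\end{proof}

Since (c) holds among all feedbacks, enlarging the trial class does not remove this minimum. For the same equation, Corollary~\ref{cor:PL} shows that $\bar u$ is not stationary for $J_\beta$ once $\beta\ge\beta_0(L)$. The product structure in Corollary~\ref{cor:block} is also needed.

\begin{example}[Convexity of the Class Is Not Enough]
Take $n=m=d=1$, $x_0=0$, $\sigma=1$, $f=g=0$, and $b=z$, cut off outside the range used below. Then $u^*=0$. For the feedback $u=\theta(\cos x,1)$ we have $X_t=\theta t+W_t$ and
\[
\E|R_t|^2=\tfrac12\theta^2(1+e^{-2t}\cos2\theta t)+\theta^2(T-t).
\]
As $\beta\to\infty$, $e^{-\beta T}J_\beta$ converges locally uniformly in $\theta$ to $\frac12\theta^2(1+e^{-2T}\cos2\theta T)$. For a large integer $k$, this limit is smaller at $(k+\frac12)\pi/T$ than at both $k\pi/T$ and $(k+1)\pi/T$. So the convex class $0\le\theta\le(k+1)\pi/T$, which contains $u^*$, has a spurious local minimum for all large $\beta$.
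\end{example}

\section{Optimization-Based Solver with Exponential Weights}
\label{sec:solver}
This section analyzes Algorithm~1 of \cite{WNL} with two changes: the random time is drawn from the normalized measure $\mu_\beta$, and the parameters are projected after each step. The trial class is linear in the parameters on each block.

\subsection{Parameterization}
\begin{assumption}[Block-Wise Linear Parameterization]
\label{as:param}
The functions $b,\sigma,f$ and their first derivatives in $(x,u)$ are $\frac12$-H\"older in $t$ with constant $L$. A feature map $\psi:[0,T]\times\R^n\to\R^N$ is given, such that $\psi,\nabla\psi,\nabla^2\psi$ are continuous and bounded by $1$, and $\psi,\nabla\psi$ are $1$-Lipschitz in $t$. The trial feedbacks are
\[
u^\theta(t,x)=\bigl(\theta_j^y\,\psi(t,x),\ \theta_j^z\,\psi(t,x)\bigr),\qquad t\in I_j,\quad\theta_j^y\in\R^{m\times N},\quad\theta_j^z\in\R^{md\times N}.
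\]
The parameter set $\Theta$ is a product of nonempty closed convex sets, one for each $\theta_j^y$ and each $\theta_j^z$. Each factor lies in the ball of radius $\varrho$ about the origin, and $u^\theta\in\mathcal U_L$ for all $\theta\in\Theta$.
\end{assumption}

The simplest choice is to let every factor be the ball of radius $L$. Then $u^\theta\in\mathcal U_L$ automatically, and projection is a rescaling. The approximation error of the class is
\[
\mathcal A:=\inf_{\theta^\circ\in\Theta}\,\sup_{\theta\in\Theta}\,\|u^{\theta^\circ}-u^*\|_{u^\theta}^2 .
\]

\subsection{Time Discretization and Global Convergence}
Let $t_i=i\tau$, $0\le i\le T/\tau$, be a grid containing the endpoints of the blocks. Let $\bar X_i$ be the Euler scheme for the forward equation with feedback $u^\theta$, and put $\bar u_i=(\bar y_i,\bar z_i):=u^\theta(t_i,\bar X_i)$. For $t\in[t_i,t_{i+1})$, set
\[
\bar R_t:=\bar y_i-g(\bar X_{T/\tau})-\sum_{i\le l<T/\tau}f(t_l,\bar X_l,\bar u_l)\,\tau+\sum_{i\le l<T/\tau}\bar z_l\,(W_{t_{l+1}}-W_{t_l}).
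\]
Start from any $\theta^{(0)}\in\Theta$. At each iteration, draw a new Brownian path and an independent time $\mathsf t$ with law $e^{-\beta T}\mu_\beta$, and update
\begin{equation}
\label{eq:sgd}
\theta^{(k+1)}=\operatorname{Proj}_\Theta\bigl(\theta^{(k)}-\alpha\,\mathsf G(\theta^{(k)})\bigr),\qquad\mathsf G(\theta):=\nabla_\theta|\bar R_{\mathsf t}|^2 .
\end{equation}
The gradient is taken through the whole simulation, including $\bar X$. The tilt does not appear in the algorithm.

Put $\dm:=n+m(d+1)$. In this section and in Appendix~\ref{app:euler}, $C'$ denotes a constant depending only on $L,T,\beta,\varrho$ and the exponents involved.

\begin{lemma}[Discretization]
\label{lem:euler}
Let Assumptions~\ref{as:standing} and~\ref{as:param} hold. Let $p\ge2$, $\theta\in\Theta$ and $t<T$. For a parameter vector $\vartheta$, let $\dot R$ be the variation at $u^\theta$ in the direction $u^\vartheta$. Then
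\[
\|\bar R_t-R_t\|_{L^p}\le C'\sqrt{n\tau},\qquad
\|(\partial_\theta\bar R_t)\vartheta-\dot R_t\|_{L^p}\le C'|\vartheta|\sqrt{n\tau},\qquad
\|\partial_\theta\bar R_t\|_{L^p}\le C'\sqrt\dm .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:euler}.
\end{proof}

\begin{theorem}[Global Convergence of SGD]
\label{thm:sgd}
Let Assumptions~\ref{as:standing}--\ref{as:param} hold, and let $\beta\ge\beta_0$, $q>1$ and $0<\alpha\le1/\dm$. Then, for every $\theta^{(0)}\in\Theta$ and $K\ge1$,
\[
\frac1K\sum_{k=0}^{K-1}\E\,\Err\bigl(u^{\theta^{(k)}}\bigr)\le C_T\,\mathcal A+C'\Bigl(n\tau+\frac1{\alpha K}+(\alpha\dm)^q\Bigr).
\]
In particular, for $\epsilon\in(0,1)$, the choices $\tau\le\epsilon^2/n$, $\alpha=\epsilon^{2/q}/\dm$ and $K=\lceil\dm\,\epsilon^{-2-2/q}\rceil$ make the right side at most $C_T\mathcal A+C'\epsilon^2$.
\end{theorem}

\begin{proof}
Fix $\theta^\circ\in\Theta$ and put $\varepsilon:=\sup_\theta\|u^{\theta^\circ}-u^*\|_{u^\theta}$. Let $\mathsf P$ be the diagonal map that multiplies $\theta_j^y$ by $\beta^{1/4}e^{\beta s_j/2}$ and $\theta_j^z$ by $e^{\beta s_j/2}$. Then $u^{\mathsf P\vartheta}=\Gamma u^\vartheta$. Set $|\vartheta|_{\mathsf P}^2:=\langle\vartheta,\mathsf P\vartheta\rangle$. The Euclidean projection onto $\Theta$ acts factor by factor, and $\mathsf P$ is scalar on each factor. The projection is therefore nonexpansive for $|\cdot|_{\mathsf P}$. With $\theta=\theta^{(k)}$ and $\vartheta:=\mathsf P(\theta-\theta^\circ)$, we obtain
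\begin{equation}
\label{eq:onestep}
|\theta^{(k+1)}-\theta^\circ|_{\mathsf P}^2\le|\theta-\theta^\circ|_{\mathsf P}^2-2\alpha\langle\mathsf G,\vartheta\rangle+C_T\alpha^2|\mathsf G|^2 .
\end{equation}
We estimate the last two terms conditionally on $\theta$. Let $\Delta$ be the deviation of $u^\theta$.

For the linear term, $\E\langle\mathsf G,\vartheta\rangle=2e^{-\beta T}\int\E\langle\bar R_t,(\partial_\theta\bar R_t)\vartheta\rangle\,\mu_\beta(dt)$. We have $|\vartheta|\le C'$, $u^\vartheta=\Gamma(u^\theta-u^{\theta^\circ})$ and $\|u^\vartheta\|_{u^\theta}\le C_T(\|\Delta\|+\varepsilon)$. Lemmas~\ref{lem:euler} and~\ref{lem:basic}(c) give
\[
\bigl|\E\langle\mathsf G,\vartheta\rangle-e^{-\beta T}DJ_\beta(u^\theta)[u^\vartheta]\bigr|\le C'\sqrt{n\tau}\,(\|\Delta\|+\varepsilon)+C'n\tau .
\]
The second inequality in \eqref{eq:agnostic} and Young's inequality now yield
\begin{equation}
\label{eq:drift}
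\E\langle\mathsf G,\vartheta\rangle\ge c\|\Delta\|^2-C_T\varepsilon^2-C'n\tau,\qquad c:=\frac{e^{-\beta T}}{8L}.
\end{equation}

For the quadratic term, let $p:=q/(q-1)$. By \eqref{eq:R}, the Burkholder--Davis--Gundy (BDG) inequality and the boundedness of $\Delta$, we have $\E|R_{\mathsf t}|^{2p}\le C'\|\Delta\|^2$. H\"older's inequality and Lemma~\ref{lem:euler} give
\[
\E|\mathsf G|^2\le4\bigl(\E|\bar R_{\mathsf t}|^{2p}\bigr)^{1/p}\bigl(\E|\partial_\theta\bar R_{\mathsf t}|^{2q}\bigr)^{1/q}\le C'\dm\,\bigl(\|\Delta\|^{2/p}+n\tau\bigr).
\]
By Young's inequality and $\alpha\dm\le1$, it follows that $C_T\alpha\,\E|\mathsf G|^2\le c\|\Delta\|^2+C'(\alpha\dm)^q+C'n\tau$.

Insert this bound and \eqref{eq:drift} into \eqref{eq:onestep}:
\[
\E\bigl[|\theta^{(k+1)}-\theta^\circ|_{\mathsf P}^2\bigm|\theta\bigr]\le|\theta-\theta^\circ|_{\mathsf P}^2-c\alpha\|\Delta\|^2+\alpha\bigl(C_T\varepsilon^2+C'n\tau+C'(\alpha\dm)^q\bigr).
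\]
Take expectations, sum over $k<K$ and divide by $c\alpha K$. Since $|\theta^{(0)}-\theta^\circ|_{\mathsf P}\le C'$, the claim follows from Lemma~\ref{lem:basic}(c) and the infimum over $\theta^\circ$.
\end{proof}

Each iteration uses one path. The number of paths is thus independent of $N$, and its exponent in $\epsilon$ is arbitrarily close to the Monte Carlo exponent $2$. For random features \cite{RR}, the term $\mathcal A$ can be bounded too. Put $\xi:=(1,t,x-x_0)$ and $\psi_w(t,x):=(1+|w|)^{-2}\cos\langle w,\xi\rangle$ for $w\in\R^{n+2}$.

\begin{corollary}[Random Feature Networks]
\label{cor:RF}
Let Assumptions~\ref{as:standing} and~\ref{as:elliptic} and the H\"older condition in Assumption~\ref{as:param} hold, and let $\beta\ge\beta_0$. Suppose that $u^*=\int a(w)\psi_w\,\pi(dw)$ for a probability measure $\pi$ and a function $a$ with $|a|\le L$. Draw $w_1,\dots,w_N$ independently from $\pi$, with $N=\lceil\dm^3\epsilon^{-2}\rceil$. Let $\psi=N^{-1/2}(\psi_{w_k})_{k\le N}$, and let the factors of $\Theta$ be the balls of radius $L$. With $\tau,\alpha,K$ chosen as in the last sentence of Theorem~\ref{thm:sgd}, a uniformly chosen iterate $\theta$ satisfies $\E\,\Err(u^\theta)\le C'\epsilon^2$.
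\end{corollary}

\begin{proof}
Assumption~\ref{as:param} holds with $\varrho=L$, so it suffices to show $\E\mathcal A\le C_T\dm^3/N$. On each block, let $\theta^\circ$ have columns $N^{-1/2}a(w_k)$. Then $\theta^\circ\in\Theta$, and $v:=u^{\theta^\circ}-u^*$ is a centered empirical mean.

Each scalar coordinate of $a(w)\psi_w$ is an $L$-Lipschitz function of $\langle w/(1+|w|),\xi\rangle$, bounded by $L$. The contraction principle \cite[Thm.~4.12]{LT} states that composing the terms of a Rademacher sum with $1$-Lipschitz functions vanishing at zero increases the $L^2$ norm of the supremum of its absolute value by a factor of at most $2$. Combining it with symmetrization and summing over coordinates gives $\E\sup_{|\xi|\le r}|v|^2\le C\dm\,r^2/N$ for $r\ge1$.

Since $|\xi|\ge1$, a sum over dyadic $r$ gives $\E\sup_{t,x}|v|^2/|\xi|^4\le C\dm/N$. Along any trial forward process, $\E|\xi|^4\le C_Tn^2$, because $|b|\le L$ and $|\sigma|^2\le Ln$. Hence $\E\mathcal A\le C_T\dm\,n^2/N$.
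\end{proof}

For fixed $L$, $T$, $\beta$ and $q$, the width, the number of time steps and the number of iterations can thus all be taken polynomial in $\dm$ and $1/\epsilon$. The bound $L$ is expressed in Frobenius norms, and it may grow with the dimension in a given family of problems.

\subsection{Relation to Existing Methods}
\textbf{Relation to a posteriori estimates.} The results of \cite{HL,NHO,RSZ,BF} bound the error by the value of a loss. Corollaries~\ref{cor:PL} and~\ref{cor:block} bound it by the derivative of the loss, which is what a descent method makes small. Our setting is closest to \cite{BF}, which also uses a classical PDE solution and a bounded regular trial class. We require more derivatives, and we allow systems and a diffusion that depends on $Z$.

\textbf{Relation to convergence results for training.} Cvitani\'c and Zhang \cite{CZ} analyze steepest descent for the terminal loss over adapted processes, under structural conditions on the coefficients. Their iterates are not feedbacks. The estimates for the truncated gradient method \cite{CLX} do not address the convergence of the optimizer. Sirignano, Spiliopoulos and Cohen \cite{SSC} prove global convergence of residual minimization for semilinear elliptic PDEs in the limit of wide networks. They train the hidden layer as well, but their sampling measure does not depend on the parameters.

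\textbf{Relation to weighted least squares.} Exponential weights are classical in contraction arguments. Using a rapidly varying weight to remove local minima on a bounded set is the idea of Klibanov's convexification by Carleman weights \cite{KL}, and causal training \cite{WSP} uses time weights for a related purpose. In those works the residual is integrated over a fixed spatial domain. Here the spatial measure is the law of $X^u$, and the increasing weight amplifies the late effects of early changes. Steps~1 and~2 of the proof of Theorem~\ref{thm:main} deal with this, and we do not claim that $J_\beta$ is convex. Inequality \eqref{eq:main} is a weighted form of the weak quasi-convexity used in \cite{HMR}. The use of gradient noise that vanishes at the solution follows the literature on interpolation; see, e.g., \cite{VBS}.

\section{Conclusion and Future Directions}
\label{sec:conclusion}
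The time measure in the backward measurability loss affects its landscape. With the Lebesgue measure, a smooth elliptic FBSDE can have a spurious strict local minimum. Under Assumption~\ref{as:standing}, a sufficiently steep exponential measure leaves no spurious stationary point among bounded trial processes. With ellipticity, the same holds for $C^2$-bounded feedbacks, and projected SGD converges globally on block-wise linear classes.

Several limitations remain. The threshold $\beta_0$ requires an a priori bound on the decoupling field, and the value given by the proof is very conservative. The constants $C_T$ and $C'$ grow exponentially in $\beta T$. We have not tested numerically which values of $\beta$ suffice in practice. Theorem~\ref{thm:sgd} does not cover the training of hidden layers. It is also open whether the feedback results extend to degenerate diffusions or to decoupling fields that are only Lipschitz.

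\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:basic}}
\label{app:basic}
(a) We have $F(t,x,\delta)=\int_0^1G_u(t,x,u^*+s\delta)\delta\,ds$, where
\[
G_u\delta=\nabla U\,b_u\delta+\sum_{i,j}\bigl((\sigma_u\delta)\sigma^\intercal\bigr)_{ij}\,\partial_{ij}U+f_u\delta .
\]
An undifferentiated $\sigma$ occurs only as a matrix factor, and $|A\sigma^\intercal|\le\sqrt L\,|A|$. Hence $G_u$, $G_{ux}$ and $G_{uu}$ are bounded by $C$. Since $|\nabla u^*|\le2L$, the bounds on $F$ follow. The same argument applies to $H$, with $z-\nabla U\sigma$ in place of $G$. It also shows that $H_\delta$ is $C$-Lipschitz in $\delta$.

(b) Put $z=V+\delta^z$. Since $|\delta^z|\le2L$,
\[
|H-\mathcal H(z)|\le C|\delta^y|,\qquad\bigl|H_\delta[M\delta^y,\delta^z]-\mathcal H'(z)\delta^z\bigr|\le CM|\delta^y|.
\]
By Assumption~\ref{as:standing}(iii), the inner product is at least $L^{-1}|\delta^z|^2-CM|\delta^y||\delta^z|-CM|\delta^y|^2$. Young's inequality gives the claim.

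(c) The process $X$ solves the equation of $X^*$ with $u^*(t,X_t)+\Delta_t$ in place of $u^*(t,X_t)$. Doob's inequality and Gronwall's lemma give $\E\sup_t|X_t-X_t^*|^2\le C_T\|\Delta\|^2$. Moreover, $|u_t-(Y_t^*,Z_t^*)|\le|\Delta_t|+2L|X_t-X_t^*|$. This bounds $\Err(u)$. The bound on $J_\beta$ follows from \eqref{eq:R} and (a).

For a feedback, \eqref{eq:Xdot} and \eqref{eq:Deltadot} give $\E\sup_t|\dot X_t|^2\le C_T\|h\|_u^2$. By (a), $|\dot\Delta|+|\dot F|+|\dot H|\le C(|h(t,X)|+|\dot X|)$. The last two claims follow from \eqref{eq:DJ} and the Cauchy--Schwarz inequality.\qed

\subsection{Proof of Lemma~\ref{lem:GN}}
\label{app:GN}
Let $B(s,x):=b(s,x,u(s,x))$ and $\Sigma(s,x):=\sigma(s,x,u(s,x))$. Their first and second derivatives in $x$ are bounded by $C$. Mollifying $B,\Sigma,\varphi$ in $x$ at a small scale preserves the derivative bounds and gives $(2L)^{-1}I\le\Sigma\Sigma^\intercal\le LI$. Both sides of the claim converge as the scale tends to zero. We may therefore assume that all spatial derivatives exist and are bounded.

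Fix $t$ and let $\ell:=\min(t,1)$. For $s\in[t-\ell,t]$, define $v(s,x):=\E\varphi(X_t^{s,x})$, where $X^{s,x}$ starts from $x$ at time $s$. We first check that
\begin{equation}
\label{eq:vbounds}
|\nabla v|+|\nabla^2v|\le C .
\end{equation}
Write $\nabla X^{s,x}=I+N_1$ and $\nabla^2X^{s,x}=N_2$. Both $N_1$ and $N_2$ start from zero. The drift and diffusion of $N_1$ are bounded in Frobenius norm by $C(1+|N_1|)$. Those of $N_2$ are bounded by $C(|N_2|+(1+|N_1|)^2)$. On an interval of length at most one, It\^o's formula and Gronwall's lemma give $\E|N_1|^4+\E|N_2|^2\le C$. The chain rule then gives \eqref{eq:vbounds}.

The function $v$ solves the backward Kolmogorov equation, so $v(s,X_s)$ is a martingale with terminal value $\varphi(X_t)$. With $p_s:=\nabla v(s,X_s)$, the It\^o isometry and ellipticity yield
\begin{equation}
\label{eq:energy}
\int_{t-\ell}^t\E|p_s|^2\,ds\le2L\int_{t-\ell}^t\E|p_s\Sigma|^2\,ds\le2L\,\E|\varphi(X_t)|^2 .
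\end{equation}
Differentiating the Kolmogorov equation shows that $dp=\alpha\,ds+(\nabla^2v\,\Sigma)\,dW$, where the $k$th column of $\alpha$ is
\[
-\nabla v\,\partial_kB-\sum_{i,j}\bigl((\partial_k\Sigma)\Sigma^\intercal\bigr)_{ij}\,\partial_{ij}v .
\]
By \eqref{eq:vbounds}, $|p|+|\alpha|+|\nabla^2v\,\Sigma|\le C$. The drift of $|p|^4$ is thus at most $4|p|^3|\alpha|+6|p|^2|\nabla^2v\,\Sigma|^2\le C|p|^2$. For every $s\in[t-\ell,t]$, we obtain
\[
\E|\nabla\varphi(X_t)|^4=\E|p_t|^4\le C\,\E|p_s|^2+C\int_{t-\ell}^t\E|p_r|^2\,dr .
\]
Average over $s$, apply \eqref{eq:energy}, and use $1/\ell\le1+1/t$.\qed

\subsection{Proof of Theorem~\ref{thm:spurious}}
\label{app:spurious}
We first prescribe the residual of $\bar u$. We then choose coefficients for which the first variation vanishes and the second is positive.

\emph{Step 1: The residual.}
Choose smooth $\alpha_1,\alpha_2\ge0$ on $[0,T]$ with $\{\alpha_1>0\}=[0,T/3)$ and $\{\alpha_2>0\}=(2T/3,T]$. For a small $\epsilon>0$, put
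\[
r(t,x):=\epsilon\,\alpha_1(t)\sin^2x+\alpha_2(t)\sqrt{2+\cos x},\qquad
\Xi(t,x):=\E\int_t^Tw(s)\,r(s,x+W_s-W_t)^2\,ds .
\]
The supports of $\alpha_1$ and $\alpha_2$ are disjoint, so
\[
\Xi_x=-\sin x\int_t^Tw\alpha_2^2\,e^{-(s-t)/2}\,ds+\epsilon^2\int_t^Tw\alpha_1^2\Bigl(e^{-2(s-t)}\sin2x-\tfrac12e^{-8(s-t)}\sin4x\Bigr)ds .
\]
Both $\sin2x$ and $\sin4x$ are $\sin x$ times a polynomial in $\cos x$. Hence $\Xi_x=-\kappa(t,x)\sin x$, with $\kappa$ smooth and periodic in $x$. Fix $\epsilon$ so small that $\kappa>0$ for $t\le T/2$.

Let $\mathsf n$ be a standard normal variable. By the Brownian bridge formula,
\[
P(t,x):=\E\Bigl[\int_0^tw(s)\,r(s,W_s)\,ds\Bigm|W_t=x\Bigr]=t\int_0^1w(ts)\,\E\,r\bigl(ts,\,sx+\sqrt{ts(1-s)}\,\mathsf n\bigr)\,ds .
\]
For each $t_0>0$, the function $P$ is smooth with bounded derivatives on $[t_0,T]\times\R$. It is bounded below there by some $p(t_0)>0$, because $\E\sin^2(x+\sqrt v\,\mathsf n)\ge(1-e^{-2v})/2$. Define
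\[
b_1:=\frac{2\epsilon\,w\,\alpha_1\sin x}\kappa,\qquad f_1:=\frac{w\,\alpha_2\sqrt{2+\cos x}}P,
\]
with $b_1=0$ for $t\ge T/3$ and $f_1=0$ for $t\le2T/3$. These functions are smooth and bounded, with bounded derivatives, and they satisfy
\begin{equation}
\label{eq:firstorder}
2wr+b_1\Xi_x=2Pf_1 .
\end{equation}

\emph{Step 2: The equation.}
Let $\bar y(t,x):=T-t+r(t,x)$. Since $\alpha_2(T)>0$, we have $\bar y\ge c_0$ for some $c_0>0$. Let $\chi$ be smooth, equal to one on $[-c_0/4,c_0/4]$, and zero outside $[-c_0/2,c_0/2]$. With $k:=y-\bar y(t,x)$ and a constant $\Lambda\ge1$ to be chosen, set
\[
b(t,x,y):=\chi(k)\,b_1k,\qquad f(t,x,y):=\chi(k)\,(1+f_1k-\Lambda k^2).
\]
Both vanish near $y=0$, so $u^*=0$ and (a) holds. For $\bar u=(\bar y,0)$ we have $X=W$ and $R_t=r(t,W_t)$. Since $r(0,0)=0$, it follows that $J_\mu(\bar u)=\Xi(0,0)>0$ and $\bar y(0,0)=T$. This proves (b).

\emph{Step 3: A lower bound for nearby feedbacks.}
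Let $u=(\bar y+h,z)$ with $|h|\le\eta\le\min(c_0/4,1/\Lambda)$. All functions below are evaluated at $(t,X_t^u)$. In the rest of this proof, $c$ and $C$ denote positive constants independent of $h,z,\Lambda,\eta$ and $t_0$. We have $\E[R_t|\mathcal F_t]=r+h-v_t$, where
\[
v_t:=\E\Bigl[\int_t^T(f_1h-\Lambda h^2)\,ds\Bigm|\mathcal F_t\Bigr].
\]
By Jensen's inequality, $J_\mu(u)\ge\E\int_0^Tw\,(r+h-v)^2dt$. Put $\Pi_t:=\int_0^twr\,ds$. It\^o's formula for $\Xi$ and Fubini's theorem give
\[
\E\int_0^Twr^2\,dt=\Xi(0,0)+\E\int_0^T\Xi_xb_1h\,dt,\qquad
\E\int_0^Twrv\,dt=\E\int_0^T\Pi\,(f_1h-\Lambda h^2)\,dt .
\]
Expanding the square and using \eqref{eq:firstorder}, we find
\begin{equation}
\label{eq:second}
J_\mu(u)-J_\mu(\bar u)\ge\E\int_0^T\Bigl[2(P-\Pi)f_1h+2\Lambda\Pi h^2+w\,(h-v)^2\Bigr]dt .
\end{equation}

\emph{Step 4: Positivity.}
By Girsanov's theorem, $X$ is a Brownian motion under an equivalent measure $\mathbb Q$. The density process $M$ of the original measure with respect to $\mathbb Q$ satisfies $dM=Mb_1h\,dX$ and $M_0=1$. For $t_0\in(0,T/3)$, put
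\[
a_1^2:=\E_{\mathbb Q}\int_0^{t_0}h^2\,dt,\qquad a_2^2:=\E_{\mathbb Q}\int_{t_0}^Th^2\,dt,\qquad a^2:=a_1^2+a_2^2 .
\]
Since $M^2h^2\le2h^2+2(M-1)^2$, Gronwall's lemma gives $\E_{\mathbb Q}(M_t-1)^2\le Ca^2$. Hence every bounded adapted process $\gamma$ satisfies
\begin{equation}
\label{eq:girsanov}
\Bigl|(\E-\E_{\mathbb Q})\int_0^T\gamma_t\,dt\Bigr|\le Ca\Bigl(\E_{\mathbb Q}\int_0^T\gamma_t^2\,dt\Bigr)^{1/2}.
\end{equation}
The processes $P$ and $\Pi$ are bounded and nonnegative, and $\E_{\mathbb Q}[\Pi_t|X_t]=P(t,X_t)$. We treat the three terms of \eqref{eq:second} in turn.

The first term has mean zero under $\mathbb Q$ and vanishes for $t\le t_0$. By \eqref{eq:girsanov}, it contributes at least $-Caa_2$.

The second term has integrated $\mathbb Q$-mean at least $2\Lambda p(t_0)a_2^2$. By \eqref{eq:girsanov} and $h^2\le\eta|h|$, it contributes at least $2\Lambda p(t_0)a_2^2-C\Lambda\eta a^2$.

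For the third term, $\Lambda\eta\le1$ and \eqref{eq:girsanov} give $\E v_t^2\le C\,\E\int_0^Th^2ds\le Ca^2$. We keep only $t\le t_0$ and use $(h-v)^2\ge\frac12h^2-v^2$. The contribution is at least $ca_1^2-C(t_0+\eta)a^2$.

Altogether,
\[
J_\mu(u)-J_\mu(\bar u)\ge ca^2+\bigl(2\Lambda p(t_0)-c\bigr)a_2^2-Caa_2-C(t_0+\Lambda\eta)a^2 .
\]
Choose first $t_0$ small, then $\Lambda$ large, and then $\eta$ small. The right side is then at least $ca^2/2$, which is positive unless $h\equiv0$. If $h\equiv0$, then $R_t=r(t,W_t)+\int_t^Tz\,dW$, and
\[
J_\mu(u)-J_\mu(\bar u)=\int_0^T\mu([0,t])\,\E\,z(t,W_t)^2\,dt .
\]
This is positive unless $z\equiv0$, which proves (c).\qed

\subsection{Proof of Lemma~\ref{lem:euler}}
\label{app:euler}
By linearity, we may assume $|\vartheta|\le1$. Let $\Psi(t,x,\theta)$ be any of the functions $u^\theta$, $g$, or $b,\sigma,f$ evaluated at $(t,x,u^\theta(t,x))$. By Assumptions~\ref{as:standing} and~\ref{as:param}, $\nabla\Psi$ and $(\partial_\theta\Psi)\vartheta$ are bounded by $C'$. On each block, these two functions and $\Psi$ itself are Lipschitz in $x$ and $\frac12$-H\"older in $t$, with constant $C'$. Each grid interval $[t_i,t_{i+1})$ lies in one block. We use the BDG inequality for Hilbert-valued martingales, whose constant does not depend on the dimension.

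Since $|b|\le L$ and $|\sigma|^2\le Ln$, we have, for all $p\ge2$ and $t\in[t_i,t_{i+1}]$,
\[
\|X_t-X_{t_i}\|_{L^p}\le C'\sqrt{n\tau},\qquad\|\dot X_t\|_{L^p}\le C',\qquad\|\dot X_t-\dot X_{t_i}\|_{L^p}\le C'\sqrt\tau .
\]
For $t\in[t_i,t_{i+1})$, put $\varepsilon_t:=|X_t-\bar X_i|+\sqrt\tau$. Then
\begin{equation}
\label{eq:e1}
|\Psi(t,X_t)-\Psi(t_i,\bar X_i)|\le C'\varepsilon_t .
\end{equation}
Apply this to the drift and the diffusion. The BDG and Gronwall inequalities give $\max_i\|X_{t_i}-\bar X_i\|_{L^p}\le C'\sqrt{n\tau}$, and thus $\|\varepsilon_t\|_{L^p}\le C'\sqrt{n\tau}$, for every $p$.

Let $\bar X_i':=(\partial_\theta\bar X_i)\vartheta$. The variation of $\Psi$ along the continuous path is $\dot\Psi_t=\nabla\Psi\,\dot X_t+(\partial_\theta\Psi)\vartheta$, evaluated at $(t,X_t)$. Along the Euler path it is $\bar\Psi_i'=\nabla\Psi\,\bar X_i'+(\partial_\theta\Psi)\vartheta$, evaluated at $(t_i,\bar X_i)$. Therefore
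\begin{equation}
\label{eq:e2}
|\dot\Psi_t-\bar\Psi_i'|\le C'|\dot X_t-\bar X_i'|+C'(1+|\dot X_t|)\,\varepsilon_t .
\end{equation}
By H\"older's inequality, the last term has $L^p$ norm at most $C'\sqrt{n\tau}$. The same BDG and Gronwall argument gives $\max_i\|\dot X_{t_i}-\bar X_i'\|_{L^p}\le C'\sqrt{n\tau}$. Now apply \eqref{eq:e1} and \eqref{eq:e2} to the four terms of the residual, with $g$ evaluated at time $T$. This gives the first two claims.

Finally, $|\partial_\theta u^\theta|^2=m(d+1)|\psi|^2\le\dm$, so $|\partial_\theta\Psi|\le C'\sqrt\dm$. The Jacobian $\partial_\theta\bar X_i$ starts from zero and solves a linear recursion whose drift and diffusion are bounded by $C'(|\partial_\theta\bar X_i|+\sqrt\dm)$. Hence $\|\partial_\theta\bar X_i\|_{L^p}\le C'\sqrt\dm$. Differentiating the definition of $\bar R_t$ gives the third claim.\qed

\end{document}
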